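# Peer Effects Without Instruments: Identification and Estimation in the Linear-in-Medians Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friends have similar outcomes, and the central problem of peer effects estimation is to tell how much of the similarity is due to influence. The linear-in-means model does this with instruments, which need an exclusion restriction and weaken as the network becomes dense. We show that instruments are unnecessary if individuals respond to the median of their peers, or to another fixed quantile. A nonnegative endogenous effect is then identified without covariates and under unrestricted correlated effects, provided the errors have a continuous positive joint density. We characterize exactly the networks on which this holds. From a single network with $n$ nodes and degrees of order $d=o(n/\log^3 n)$, we construct finite-sample confidence sets and estimate a positive effect at the rate $\sqrt{d/n}+n^{-1/3}$. Neither term can be improved in general, up to a logarithmic factor. The first is unavoidable even when the errors are known to be i.i.d. Gaussian.

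## 1 Introduction

A student's grades resemble those of her friends. She may respond to their grades, which is an *endogenous* effect, or to their backgrounds, which is a *contextual* effect. She may also have chosen friends like herself, or share a teacher with them, which is a *correlated* effect. Manski (1993) showed how hard it is to separate these explanations.

The standard approach, due to Bramoullé, Djebbari and Fortin (2009), uses the model
$$Y=\alpha 1+X\beta+GX\delta+\rho GY+\nu,$$
where $G$ is the row-normalized adjacency matrix, and instruments $GY$ with $G^2X$. The instrument is valid if the covariates of friends of friends are unrelated to one's own unobservables. Wang and Jadbabaie (2025) show that it can be weak even then. On a random graph of degree $d$ with i.i.d. covariates, two-stage least squares converges at the rate $d/\sqrt n$, and their guarantee stops at $d\asymp\sqrt n$. They also show that the aggregator matters: replacing means by sums restores strong identification when the network has enough structural variation.

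This suggests a broader question. Is there a natural aggregator for which the endogenous effect can be learned from one dense network, without degree variation and without an exclusion restriction?

We show that the median is one. Replace $GY$ by the vector $Q(Y)$ of peer medians, and call the friend who attains a person's median her *reference peer*. If two people are each other's reference peers, feedback amplifies their shocks. This lowers the density of outcomes by the factor $1-\rho^2$. The feedback stops abruptly when another friend overtakes one of them, so the density of $Y$ jumps at ties. Confounders with a continuous density cannot produce a jump, however strongly they are correlated. The way in which near-ties are broken therefore reveals $\rho$.

We turn this observation into four results.

1. On every network, $\rho\in[0,1)$ is either point identified or completely unidentified, according to a combinatorial criterion. One induced path on four nodes suffices for identification (Theorem 1).
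2. An explicit confidence set has finite-sample coverage on every network, with no mixing assumption on the errors (Theorem 2).
3. On near-regular networks with a positive fraction of induced paths, a positive $\rho$ is estimated at the rate $\sqrt{d/n}+n^{-1/3}$, for all $d=o(n/\log^3n)$. Each individual may have an arbitrary bounded fixed effect on which link formation depends (Theorem 3).
4. For $d\ge n^{1/3}$, knowing the exact error distribution would improve this rate by at most a factor $\log n$. The term $n^{-1/3}$ is optimal for some bounded-degree networks (Theorem 4).

Under the same assumptions on the errors, the linear-in-means and linear-in-sums models carry no information about $\rho$. The price of our approach is that it relies on the functional form of the response, and on accurately measured continuous outcomes and links.

Section 2 reviews related work and Section 3 sets up the model. Section 4 treats identification, Section 5 treats estimation, and Section 6 concludes. The remaining proofs are in the Appendix.

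### 1.1 Notation

We write $a_+=\max(a,0)$, and $\wedge,\vee$ for minimum and maximum. For a set of nodes $S$, the vectors $y_S$ and $y_{-S}$ are the restrictions of $y$ to $S$ and its complement. Lipschitz constants refer to $\|\cdot\|_\infty$, and $D$ denotes the almost-everywhere Jacobian. Positive constants $c,C$ may change between occurrences. They depend only on the constants in the assumptions and in the statement at hand, never on $n$, $d$ or the bandwidth $h$.

## 2 Related Work

Weak identification in dense linear-in-means models is studied by Wang and Jadbabaie (2025), Hayes and Levin (2024), and Canen and Chadha (2026). The rate $\sqrt{d/n}$ appears in Lee (2004) for quasi-maximum likelihood with i.i.d. errors. Graham (2008) replaces excluded covariates by variance restrictions. We obtain the same rate as Lee in a different model, without a covariance restriction of either kind.

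Shalizi and Thomas (2011) show that homophily and contagion are generically confounded. Johnsson and Moon (2021) and Auerbach (2022) control for latent traits through a model of link formation, and Jochmans (2023) builds instruments from restrictions on that process. We do not model link formation.

Our model belongs to the rank-dependent family of Tao and Lee (2014), Houndetoungan (2025), and Herstad, Houndetoungan and Shin (2026). See also Boucher et al. (2024) and Wang et al. (2026). The closest papers are Houndetoungan (2025) and Herstad, Houndetoungan and Shin (2026). They provide microfoundations and uniqueness of equilibrium, and allow several quantiles at once. They identify the parameters with instruments, from many independent exogenous networks. The latter paper finds that for grades the peer median matters, while the minimum and maximum are insignificant. To our knowledge, identification without instruments under correlated effects, and the resulting rates on a single network, are new.

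That nonlinearity can help with the reflection problem goes back at least to Brock and Durlauf (2001). Matzkin (2008) studies simultaneous equations through the change-of-variables formula. Mavroeidis (2021) and Duffy and Mavroeidis (2026) study identification in piecewise affine vector autoregressions. Comparing densities across a threshold recalls McCrary (2008).

Our estimating equation is an integration-by-parts identity in the sense of Stein (1981), controlled by a nonlinear change of variables as in Ramer (1974). The small-ball bounds are in the spirit of Wegner (1981) and Minami (1996). The count of informative ties uses a local modification argument of the kind familiar from percolation.

## 3 The Network Linear-in-Medians Model

### 3.1 Framework

We observe outcomes $Y\in\mathbb R^n$ and one undirected network $A$ without loops or isolated nodes. All probabilities are conditional on $A$. Node $v$ has peers $N(v)$, degree $d_v$, and a known rank $r_v\in\{1,\dots,d_v\}$. Let $Q_v(y)$ be the $r_v$-th smallest of $(y_m)_{m\in N(v)}$. The choice $r_v=\lceil d_v/2\rceil$ gives the (lower) median. The model is
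$$Y=\rho Q(Y)+\varepsilon,\qquad 0\le\rho<1. \tag{1}$$
The vector $\varepsilon$ collects the intercept, own covariates, contextual effects, correlated effects and noise. For estimation we assume $\rho\le\bar\rho$ for a fixed $\bar\rho<1$.

Since $Q$ is 1-Lipschitz, the map $\Phi_t(y)=y-tQ(y)$ is a bijection for $|t|<1$, and its inverse is $(1-|t|)^{-1}$-Lipschitz. Thus (1) has a unique solution.

Suppose $y$ has distinct coordinates. Let $p(v)$ be the reference peer of $v$, so that $y_{p(v)}=Q_v(y)$. Let $P=P(y)$ be the matrix with entries $P_{vm}=1\{m=p(v)\}$, and put $R_t=(I-tP)^{-1}$. The *cycle type* of $y$ is the multiset of lengths of the cycles of the map $p$. It depends only on the ordering of $y$.

### 3.2 Regularity Assumptions

**Assumption 1 (Smooth errors).** The vector $\varepsilon$ has a positive density $f$, the function $\log f$ is locally Lipschitz, and $|\partial_i\log f(e)|\le L(1+|e_i|)$ almost everywhere, for each $i$.

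**Assumption 2 (Tails).** For every set of nodes $V$, $E\exp\big(\sum_{i\in V}|\varepsilon_i|/B\big)\le 2^{|V|}$.

Both assumptions are preserved under mixtures. They therefore hold, with constants free of $n$, whenever
$$\varepsilon_i=a_i+\sigma_iu_i,\qquad |a_i|\le C,\quad C^{-1}\le\sigma_i\le C,$$
and the $u_i$ are i.i.d. Gaussian, logistic or Laplace, independent of $(a,\sigma,A)$. The joint law of $(a,\sigma,A)$ is arbitrary. In particular, $a_i$ may be any bounded function of everyone's observed and latent characteristics, including those that determined the links.

### 3.3 Network Conditions

The next two assumptions are not needed for Theorems 1 and 2.

**Assumption 3 (Comparable degrees).** For some $d\ge1$ and a fixed $\tau\in(0,1)$, every node satisfies $c_1d\le d_v\le c_2d$, $r_v=\lceil\tau d_v\rceil$ and $2\le r_v\le d_v-2$.

An *open triad* is a triple $(j,i,k)$ of distinct nodes whose only links are $ji$ and $ik$. An *induced path* is a quadruple $(j,i,k,l)$ of distinct nodes whose only links are $ji$, $ik$ and $kl$.

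**Assumption 4 (Intransitivity).** There are at least $\gamma nd^3$ induced paths, for a fixed $\gamma>0$.

Given Assumption 3, this holds for every graph of girth at least five. It holds with high probability for Erdős–Rényi graphs with $\log n\ll d\le n/2$. It also holds for highly clustered graphs, such as ring lattices with $n\ge 3d$.

These assumptions give no information in the linear models.

**Proposition 1.** *Let Assumption 3 hold, and let $W=G$ or $W=A/(c_2d)$. There is one law of $Y$ for which $\varepsilon=Y-\rho WY$ satisfies Assumptions 1 and 2 for every $\rho\in[0,\bar\rho]$, with $L$ and $B$ free of $n$.*

*Proof.* Take $Y$ i.i.d. standard Laplace. Every power of $W$ has row sums at most $1$ and column sums at most $c_2/c_1$. For $G$, this is because the degree vector is a left eigenvector with eigenvalue $1$. Since $\log f(e)=\text{const}-\|(I-\rho W)^{-1}e\|_1$, Assumption 1 follows. Next, $\sum_{i\in V}|\varepsilon_i|\le\sum_vb_v|Y_v|$ with $0\le b_v\le1+c_2/c_1$ and $\sum_v b_v\le2|V|$. Assumption 2 follows from $Ee^{s|Y_v|}\le e^{2s}$ for $0\le s\le1/2$. ∎

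## 4 Identification in Linear-in-Medians

### 4.1 Identification from Cycles

On each region where the ordering of $y$ is fixed, $\Phi_t$ is linear, with determinant
$$\Delta_t(y)=\exp\Big(-\sum_{m\ge1}\frac{t^m}{m}\operatorname{Tr}P^m\Big)=\prod_{\text{cycles }\mathsf c\text{ of }p}\big(1-t^{|\mathsf c|}\big).$$
The density of $Y$ is therefore
$$f(\Phi_\rho(y))\,\Delta_\rho(y). \tag{2}$$

**Theorem 1.** *Fix any network and any ranks. Let $\rho$ range over $[0,1)$ and $f$ over all continuous positive densities.*

*(a) If two orderings have different cycle types, the law of $Y$ determines $\rho$ and $f$.*

*(b) Otherwise, every law of $Y$ generated by the model is consistent with every $\rho\in[0,1)$.*

*(c) If the network contains an induced path, case (a) applies.*

Cliques with a common rank fall under (b), by symmetry. So do complete bipartite graphs with a common rank on each side, since they always have exactly one cycle, of length two. The same two families obstruct identification of the linear-in-means model with network fixed effects (Bramoullé, Djebbari and Fortin, 2009).

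*Proof.* Suppose $(\rho,f)$ and $(\rho',f')$ give the same law. By (2), the ratio $\Delta_\rho/\Delta_{\rho'}$ agrees almost everywhere with a continuous function on $\mathbb R^n$. It takes finitely many values, so it is constant. Hence
$$\Delta_\rho(y)/\Delta_\rho(y')=\Delta_{\rho'}(y)/\Delta_{\rho'}(y')\quad\text{for all orderings }y,y'. \tag{3}$$
Conversely, if $\Delta_\rho/\Delta_{\rho'}$ is a constant $b$, then $f'=b\,f\circ\Phi_\rho\circ\Phi_{\rho'}^{-1}$ is a continuous positive density that gives the same law. This proves (b).

For (a), choose $y,y'$ with different cycle types that differ by exchanging two nodes $j,k$ consecutive in the overall ordering. The exchange can only redirect a reference from $j$ to $k$ or from $k$ to $j$. Let $a,b\in\{1,2,\dots,\infty\}$ be the first times at which the iterates of $p$, started at $j$ and at $k$ respectively, return to $\{j,k\}$. These times are the same for $y$ and $y'$, and so are the cycles avoiding $\{j,k\}$. The lengths of the remaining cycles form one of the multisets
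$$\emptyset,\quad\{a\},\quad\{b\},\quad\{a,b\},\quad\{a+b\},$$
where only finite entries can occur.

Put $u_s(t)=1-t^s$. For $s<s'$,
$$\frac{u_{s'}}{u_s}=1+\frac{t+\dots+t^{s'-s}}{1+t^{-1}+\dots+t^{1-s}}\quad\text{is strictly increasing on }(0,1). \tag{4}$$
Up to taking reciprocals and exchanging $a$ with $b$, the ratio $\Delta_t(y)/\Delta_t(y')$ is one of
$$u_a,\quad u_au_b,\quad u_{a+b},\quad u_a/u_b\ (a<b),\quad u_a/u_{a+b},\quad u_au_b/u_{a+b}.$$
Each is strictly decreasing on $[0,1)$. So (3) forces $\rho=\rho'$, and then $f=f'$.

For (c), let $(j,i,k,l)$ be an induced path and fix distinct outcomes off the path. Choose $y_i$ so that $p(j)=i$, and then $y_l$ so that $p(k)=l$. Choose $y_j,y_k$ consecutive in the overall ordering, with $p(i)=j$. This last choice does not affect $p(j)$ or $p(k)$. Exchanging $y_j$ and $y_k$ gives $p(i)=k$.

Here $a=2$. The multiset is $\{2\}$ or $\{2,b\}$ before the exchange, and $\emptyset$, $\{b\}$ or $\{2+b\}$ after it. These can agree only if $b=2$ and the first is $\{2\}$. But $l$ is not linked to $j$, so $b=2$ implies $p(l)=k$, and the first multiset is then $\{2,2\}$. ∎

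### 4.2 Other Rank-Dependent Aggregators

Among weighted averages of order statistics, the mean is the exceptional case.

**Proposition 2.** *On a $d$-regular network of girth at least five, replace $Q_v$ by an average of the ordered peer outcomes with known probability weights $\pi_1,\dots,\pi_d$. Let $f$ range over continuous positive densities. If the weights are equal, the identified set for $\rho$ is $[0,1)$. Otherwise it is finite.*

*Proof.* Let $J(y)$ be the Jacobian of the aggregator. The first paragraph of the preceding proof applies with $\Delta_t=\det(I-tJ)=1-\tfrac12t^2\operatorname{Tr}J^2+O(t^3)$. Equal weights make $J$ constant.

Otherwise choose $s$ with $\pi_s\ne\pi_{s+1}$, and an open triad $(j,i,k)$. By the girth condition, there is an ordering in which $i$ has rank $s$ in $N(j)$ and rank $s+1$ in $N(k)$, while $j,k$ are consecutive overall and have ranks $s,s+1$ in $N(i)$. Exchanging $j$ and $k$ changes only row $i$ of $J$, and lowers $\operatorname{Tr}J^2$ by $2(\pi_s-\pi_{s+1})^2$. The ratio $\Delta_t(y)/\Delta_t(y')$ is then a nonconstant rational function of $t$, so (3) has finitely many solutions $\rho'$. ∎

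## 5 Estimation from a Single Network

Theorem 1 concerns the law of $Y$. We now show that one draw suffices.

### 5.1 The Near-Tie Estimator

Let $\underline q_{v\setminus S}$ and $\overline q_{v\setminus S}$ be the order statistics of ranks $r_v-1$ and $r_v$ of $y$ on $N(v)\setminus S$. Fix $d\ge1$ and a bandwidth $h\in[1/n,1/d]$. For each open triad for which the order statistics below exist, set
$$\omega_{jik}(y)=d\cdot\min\Big\{y_i-\underline q_{j\setminus i},\ \ \overline q_{j\setminus i}-y_i,\ \ \tfrac1d-(\overline q_{j\setminus i}-y_i),\ \ (y_j\wedge y_k)-\underline q_{i\setminus jk},\ \ \overline q_{i\setminus jk}-(y_j\vee y_k)\Big\}_+ .$$
This weight lies in $[0,1/2]$ and is $2d$-Lipschitz. When it is positive, $p(j)=i$, and $j,k$ hold the ranks $r_i$ and $r_i+1$ in $N(i)$, in some order. So for each $j$ at most one weight is positive. Define
$$H_j(y)=\max_{i,k}\ (h-|y_j-y_k|)_+\,\omega_{jik}(y),$$
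with an empty maximum equal to zero. Then $0\le H_j\le h$, and $H_j$ is 3-Lipschitz. The *active* nodes are $\mathcal A=\{j:H_j(Y)>0\}$. Our estimating function and estimator are
$$M(t)=\operatorname{Tr}\big(DH(Y)\,R_t\big),\qquad \hat\rho\in\arg\min_{t\in[0,\bar\rho]}|M(t)|.$$

The leading part of $M(t)$ is $W_-/(1-t^2)-W_+$, where $W_-$ and $W_+$ are the total weights of active triads with $Y_j<Y_k$ and $Y_j>Y_k$. Informally, then, $\hat\rho^2\approx1-W_-/W_+$. The remaining terms correct for longer feedback loops and for the variation of the weights.

### 5.2 Finite-Sample Inference

Put $T=\sum_{j\in\mathcal A}(2+|Y_j|+|Q_j(Y)|)$. For $\zeta\in(0,1)$, define
$$\mathcal C=\Big\{t\in[0,\bar\rho]:\ |M(t)|\le\frac{6\sqrt{nh}}{1-t}\Big(\frac{|\mathcal A|}{4nh}+\log\frac2\zeta\Big)+LhT\Big\}.$$

**Theorem 2.** *Under Assumption 1, $\Pr(\rho\in\mathcal C)\ge1-\zeta$ for every network and every $n$.*

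Coverage holds whether or not $\rho$ is identified, and the network may contain hubs. The set uses the smoothness bound $L$, but the estimator does not. The proof rests on the following inequality.

**Lemma 1.** *Let Assumption 1 hold. Let $\Xi:\mathbb R^n\to[-1,1]^n$ be $\frac{1-\rho}2$-Lipschitz. Then, with $\Xi$ and its derivatives evaluated at $Y$,*
$$E\exp\Big(\operatorname{Tr}(D\Xi\,R_\rho)-\sum_j\frac{\|\nabla\Xi_j\|_1^2}{(1-\rho)^2}-L\sum_j|\Xi_j|(2+|\varepsilon_j|)\Big)\le1.$$

*Proof.* The map $\Xi\circ\Phi_\rho^{-1}$ is $\frac12$-Lipschitz, with Jacobian $J=D\Xi\,R_\rho$. Adding the identity gives a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables,
$$E\Big[\frac{f(\varepsilon+\Xi)}{f(\varepsilon)}\det(I+J)\Big]=1.$$
By Assumption 1, the density ratio is at least $\exp(-L\sum_j|\Xi_j|(2+|\varepsilon_j|))$.

Row $j$ of $J$ has $\ell^1$ norm at most $\ell_j=\|\nabla\Xi_j\|_1/(1-\rho)\le\frac12$. So the eigenvalues of $J$ have modulus at most $\frac12$. By Schur's inequality, their squared moduli sum to at most $\|J\|_F^2\le\sum_j\ell_j^2$. Thus $|\operatorname{Tr}J^m|\le2^{2-m}\sum_j\ell_j^2$ for $m\ge2$. The power series for the logarithm gives $\log\det(I+J)\ge\operatorname{Tr}J-\sum_j\ell_j^2$. ∎

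*Proof of Theorem 2.* Apply Lemma 1 to $\Xi=\pm\theta H$ with $\theta=(1-\rho)/(6\sqrt{nh})$. Almost everywhere, $\nabla H_j=0$ where $H_j=0$. Also $|\varepsilon_j|\le|Y_j|+|Q_j(Y)|$. By Markov's inequality, with probability at least $1-\zeta$,
$$\theta|M(\rho)|\le\frac{9\theta^2|\mathcal A|}{(1-\rho)^2}+\theta LhT+\log\frac2\zeta .$$
Divide by $\theta$. ∎

### 5.3 Rate of Convergence

**Theorem 3.** *Let Assumptions 1–4 hold and fix $\zeta\in(0,1)$. There are constants $c,C$ such that the following holds whenever $C\log^3n/n\le h\le c/d$. With probability at least $1-3\zeta$, every $t\in\mathcal C\cup\{\hat\rho\}$ satisfies*
$$|t^2-\rho^2|\le C\Big(\frac1{\sqrt{nh}}+h\Big)\qquad\text{or}\qquad t+\rho\le Cdh .$$

**Corollary 1.** *Let Assumptions 1–4 hold along a sequence of networks with $d=o(n/\log^3n)$.*

*(a) If $dh\to0$ and $nh/\log^3n\to\infty$, then $\hat\rho$ is consistent, uniformly over $\rho\in[0,\bar\rho]$ and over the error laws.*

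*(b) Fix $\rho_0>0$ and take $h=(c'/d)\wedge n^{-1/3}$, with $c'$ a sufficiently small constant. For large $n$ and every $\rho\in[\rho_0,\bar\rho]$, with probability at least $1-3\zeta$,*
$$|\hat\rho-\rho|+\operatorname{diam}\mathcal C\le C\big(\sqrt{d/n}+n^{-1/3}\big).$$

Part (a) is immediate from the theorem. In (b), a small $c'$ rules out the second alternative.

The proof of the theorem needs an upper bound on the number of active nodes and a lower bound on the number of informative ones. For an induced path $S=(j,i,k,l)$, define
$$\xi_S(y)=\min\Big\{\frac{y_k-y_j}h,\ \ 1-\frac{y_k-y_j}h,\ \ \omega_{jik},\ \ d(y_l-\underline q_{k\setminus l}),\ \ d(\overline q_{k\setminus l}-y_l)\Big\}_+,\qquad F=\sum_S\xi_S(Y).$$
If $\xi_S(Y)>0$, then $j$ is active, $p(j)=i$, $p(i)=j$ and $p(k)=l$. Each $j$ starts at most one such path.

**Proposition 3.** *Under Assumptions 1–3, $E|\mathcal A|\le ET\le Cnh$.*

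**Proposition 4.** *Under Assumptions 1–4, for each $\zeta$ there are $\eta,c,C>0$ such that $\Pr(F\le\eta nh)\le\zeta$ whenever $C\log^3n/n\le h\le c/d$.*

Proposition 4 is the main technical step, because the errors need not satisfy any law of large numbers. Both propositions are proved in the Appendix.

*Proof of Theorem 3.* Let $j$ be active, with triad $(j,i,k)$, and write $R=R_t$. Almost surely, $\nabla\omega_{jik}$ is $d$ times the difference of two coordinate vectors, say those of nodes $u$ and $v$. The contribution of $j$ to $M(t)$ is
$$\omega_{jik}\operatorname{sgn}(Y_k-Y_j)(R_{jj}-R_{kj})+(h-|Y_j-Y_k|)\,d\,(R_{uj}-R_{vj}). \tag{5}$$
Each entry of $R=\sum_m t^mP^m$ has $t$-derivative in $[0,(1-t)^{-2}]$. So the derivative of the second term is at most $dh(1-\bar\rho)^{-2}$ in absolute value.

We claim that the first term is nondecreasing in $t$. Let $m$ be the first time at which the iterates of $p$ from $k$ reach $j$, with $t^\infty=0$. Then $R_{kj}=t^mR_{jj}$. Since $k$ is not linked to $j$, we have $m\ge2$.

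If $Y_j>Y_k$, then $p(j)=i$ and $p(i)=k$. The factor multiplying $\omega_{jik}$ is $-(1-t^m)/(1-t^{m+2})$, which is nondecreasing by (4).

If $Y_j<Y_k$, then $i$ and $j$ form a cycle, and the factor is
$$\frac{1-t^m}{1-t^2}=1+\sum_{2\le s<m}\frac{t^s}{1+t}.$$
Every summand is increasing, which proves the claim. If moreover $\xi_S>0$ for a path starting at $j$, then $p(k)=l$ is not linked to $j$, so $m\ge3$. The summand $s=2$ is then present, and its derivative is $t(2+t)/(1+t)^2\ge3t/4$. Since $\omega_{jik}\ge\xi_S$, summing (5) gives
$$M'(t)\ge\tfrac34\,tF-dh\,|\mathcal A|\,(1-\bar\rho)^{-2}. \tag{6}$$

By Theorem 2 and Propositions 3 and 4, with probability at least $1-3\zeta$ we have $\rho\in\mathcal C$, $|\mathcal A|\le T\le Cnh$ and $F>\eta nh$. Recall that $|M(\hat\rho)|\le|M(\rho)|$. On this event, integrating (6) between $\rho$ and any $t\in\mathcal C\cup\{\hat\rho\}$ gives
$$nh\,|t-\rho|\Big(\tfrac38\eta(t+\rho)-Cdh\Big)\le|M(t)-M(\rho)|\le C\big(\sqrt{nh}+nh^2\big).$$
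Either $t+\rho$ is at most a constant multiple of $dh$, or the bracket is at least $\eta(t+\rho)/4$. These are the two alternatives. ∎

### 5.4 Lower Bounds

**Theorem 4.** *Fix $0<\rho_0<\bar\rho$, and let $\tilde\rho$ be any estimator.*

*(a) Let the network satisfy Assumption 3. Suppose the errors are known to be i.i.d. $N(\mu,1)$, where $\mu$ makes their $\tau$-quantile zero. Then*
$$\sup_{\rho\in[\rho_0,\bar\rho]}\Pr\Big(|\tilde\rho-\rho|\ge\frac{c}{\log n}\sqrt{\frac dn}\Big)\ge\frac13 .$$

*(b) Let the network consist of disjoint copies of a fixed graph, and let $L,B$ be large enough. Then, with $c$ depending on that graph and the supremum taken over $\rho\in[\rho_0,\bar\rho]$ and error laws satisfying Assumptions 1 and 2,*
$$\sup\Pr\big(|\tilde\rho-\rho|\ge cn^{-1/3}\big)\ge\tfrac13 .$$

The proof is in Appendix A.4. For $d\ge n^{1/3}$, the rate in Corollary 1 is thus minimax up to a factor $\log n$ on every network to which it applies. In this range, allowing arbitrary bounded correlated effects costs at most that factor.

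## 6 Conclusion

In the linear models, smooth correlated errors can imitate an endogenous effect exactly. When people respond to a quantile of their peers, they generally cannot, because reciprocal influence leaves jumps in the density of outcomes. These jumps can be measured on one network at densities far above $d=\sqrt n$.

Several questions remain open. We have not removed the logarithmic gap, and we have not determined the optimal rate for $1\ll d\ll n^{1/3}$ or for $\rho$ near zero. The sign restriction cannot be dropped from Theorem 1: on a bipartite network all cycles are even, so $\Delta_\rho=\Delta_{-\rho}$. For applications, the most useful extensions would be to several quantiles with unknown weights, and to outcomes that are rounded or measured with error.

## A Appendix

We regard functions of the outcomes as functions of the errors, through $y=\Phi_\rho^{-1}(e)$. Assumptions 1–3 are in force in Sections A.1–A.3, and $\tau_0=\tau\wedge(1-\tau)$.

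### A.1 Auxiliary Results

A *central statistic* is an order statistic with rank in $\{r_v-2,r_v-1,r_v\}$, taken on a set obtained by removing at most three nodes from some $N(v)$.

**Lemma 2.** *For each $q\ge1$, every $Y_v$ and every central statistic of $Y$ has $L^q$ norm at most a constant $C_q$.*

*Proof.* At least $\tau_0d_v$ peers have outcomes at least $|Q_v|$ in absolute value. Hence $|Q_v|^q\le(\tau_0d_v)^{-1}\sum_{m\in N(v)}|Y_m|^q$, and
$$\max_v\|Y_v\|_q\le\max_v\|\varepsilon_v\|_q+\bar\rho\,\tau_0^{-1/q}\max_v\|Y_v\|_q .$$
These norms are finite because $\|Y\|_\infty\le\|\varepsilon\|_\infty/(1-\rho)$. The bound on $Y_v$ follows for all large $q$, and hence for all $q$. For a central statistic, the number of such peers is at least $\max(1,\tau_0d_v-3)\ge\tau_0d_v/4$, and the same averaging bound applies. ∎

Let $S$ be a set of nodes. For $m\in S$, let $g_m$ be a 1-Lipschitz function of $y_{-S}$, and put $x_m=y_m-g_m$.

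**Lemma 3.** *Suppose $e,e'$ agree off $S$, and let $a=\|y_S-y'_S\|_\infty$. Then $\|y_{-S}-y'_{-S}\|_\infty\le\rho a$. Both $\|e-e'\|_\infty$ and $\|x-x'\|_\infty$ lie in $[(1-\rho)a,(1+\rho)a]$. For fixed $e_{-S}$, the map $e_S\mapsto x$ is a bi-Lipschitz bijection of $\mathbb R^S$.*

*Proof.* The norm $b=\|y_{-S}-y'_{-S}\|_\infty$ satisfies $b\le\rho(a\vee b)$, so $b\le\rho a$. The two-sided bounds follow from the triangle inequality. The image of the map is closed by these bounds and open by invariance of domain. ∎

**Lemma 4.** *Suppose $|S|\le5$ and each $g_m$ is a central statistic on a set disjoint from $S$. Put $U=1+\sum_{m\in S}(|Y_m|+|Q_m(Y)|)$. For every Borel set $\mathcal B\subset[-1,1]^S$,*
$$E\big[U\,1\{x\in\mathcal B\}\big]\le C\operatorname{vol}(\mathcal B).$$

*Proof.* By Assumption 1, $f$ changes by a bounded factor when each $e_m$, $m\in S$, moves by at most $1/(1+|e_m|)$. So the conditional density of $\varepsilon_S$ given $\varepsilon_{-S}$ is at most $C\prod_{m\in S}(1+|e_m|)\le CU(e)^5$.

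Fix $\varepsilon$, and consider the vectors $e$ that agree with it off $S$ and have $x(e)\in\mathcal B$. By Lemma 3, they form a set of volume at most $C\operatorname{vol}(\mathcal B)$ in $\mathbb R^S$. On this set, $U(e)\le\bar U:=C(U(\varepsilon)+\|x(\varepsilon)\|_\infty)$. Thus $E[U1\{x\in\mathcal B\}\mid\varepsilon_{-S}]\le C\bar U^6\operatorname{vol}(\mathcal B)$ almost surely. Take expectations and use Lemma 2. ∎

*Proof of Proposition 3.* If $j$ is active with triad $(j,i,k)$, then $Y_k=\overline q_{i\setminus j}$. Hence $|Y_j-\overline q_{i\setminus j}|\le h$ and $|Y_i-\overline q_{j\setminus i}|\le1/d$. By Lemma 4 with $S=\{i,j\}$, each of the at most $c_2nd$ ordered links contributes at most $Ch/d$ to $ET$. ∎

### A.2 Stability of the Quantiles

**Lemma 5.** *There is a constant $C_1$ with the following property. If $d\ge C_1\log n$, there are $\lambda\in[1/d,\,C\log n/d]$, $K\le C\log n$ and an event $\mathcal G$ of probability at least $1-n^{-4}$. On $\mathcal G$, if $e'$ differs from $\varepsilon$ in at most four coordinates, its outcome vector $y'$ satisfies:*

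*(i) $\|Q(y')-Q(Y)\|_\infty\le\lambda$;*

*(ii) every $v$ has at most $K$ peers $m$ with $|y'_m-Q_v(y')|\le5\lambda$.*

*Proof.* Let $\mathcal G_0$ be the event that $\sum_{m\in N(v)}|\varepsilon_m|\le2Bd_v$ for all $v$. By Assumption 2, it fails with probability at most $ne^{-c_1d}$. We always have
$$\|Q(Y)\|_\infty\le\|Q(\varepsilon)\|_\infty/(1-\rho). \tag{7}$$
So on $\mathcal G_0$ we have $\|Q(Y)\|_\infty\le q_0:=2B/(\tau_0(1-\bar\rho))$. On $\mathcal G_0$, also, at least half of each node's peers have $|\varepsilon_m|\le4B$.

Let $\lambda_0=C_0\log n/d$ and $\lambda=3\lambda_0/(1-\bar\rho)$. We choose $C_0$ large, and then $C_1$ so large that $\lambda$ is small. Fix a node $v$ and a grid point $z\in\lambda_0\mathbb Z$ with $|z|\le q_0+1$.

Put $\theta=(1-\bar\rho)^2/2$. For a $\theta$-Lipschitz function $\chi$ with $|\chi|\le1$, apply Lemma 1 to $\Xi_m(y)=\chi(y_m-z)1\{m\in N(v)\}$. The diagonal entries of $R_\rho$ lie in $[1,(1-\rho)^{-1}]$. So a peer $m$ at which $\chi'\ge0$ contributes at least
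$$\chi'/2-L|\chi|(2+|\varepsilon_m|) \tag{8}$$
to the exponent.

*Lower counts.* Take $\chi(u)=-\theta\lambda_0\operatorname{sgn}(u)e^{-\Gamma(|u|+u^2)}$ for $|u|\ge\lambda_0$, and interpolate linearly in between. Here $\Gamma=4L(3+2q_0)$. This function is $\theta$-Lipschitz for small $\lambda_0$, and $\chi'=\Gamma(1+2|u|)|\chi|$ for $|u|>\lambda_0$.

On $\mathcal G_0$, with $u=Y_m-z$, we have $2+|\varepsilon_m|\le(3+2q_0)(1+2|u|)$. By (8), a peer with $|u|>\lambda_0$ contributes at least $\chi'/4\ge0$. It contributes at least $c\lambda_0$ if $|\varepsilon_m|\le4B$. A peer with $|u|\le\lambda_0$ contributes at least $-C$. If there are at most three peers of the latter kind, the exponent is at least $c\lambda_0d-C$. For large $C_0$, this happens together with $\mathcal G_0$ with probability at most $n^{-10}$.

*Upper counts.* Take $\chi(u)=\theta\,((u\wedge8\lambda)\vee(-8\lambda))$, and let $Z$ count the peers with $|Y_m-z|\le8\lambda$. By (8), the exponent is at least $\theta Z/2-C\lambda d$ on $\mathcal G_0$. So $Z\le C\log n$ on $\mathcal G_0$, except with probability $n^{-10}$.

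Let $\mathcal G$ be the event that $\mathcal G_0$ and both count bounds hold for all $O(n^2)$ pairs $(v,z)$. On $\mathcal G$, each $v$ has at least four peers in each of $(Q_v,Q_v+3\lambda_0]$ and $[Q_v-3\lambda_0,Q_v)$.

Let $a=\|Q(y')-Q(Y)\|_\infty$. Passing from $Y$ to $y'$ changes at most four outcomes arbitrarily, and the others by at most $\rho a$. Therefore $a\le3\lambda_0+\rho a$, which is (i). A peer counted in (ii) whose error was not changed has $|Y_m-Q_v(Y)|\le7\lambda$. The upper count at the grid point nearest to $Q_v(Y)$ gives (ii). ∎

### A.3 Proof of Proposition 4

We modify the errors on a path $S$ to make $\xi_S$ positive, and show that this changes $F$ very little on average. Configurations with small $F$ can then be modified in many ways, but each can arise from only a few modifications. This forces them to be rare.

If $d<C_1\log n$, let $\mathcal G$ be the whole space and $K=c_2d$. In either case $K\le C\log n$. The condition on $h$ lets us assume that $n$ is large.

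**Step 1: a typical event.** Fix an induced path $S=(j,i,k,l)$. Define the *anchors*
$$g_i=\overline q_{j\setminus i},\qquad g_j=g_k=\overline q_{i\setminus jk},\qquad g_l=\underline q_{k\setminus il}.$$
Because the path is induced, they are central statistics on three sets disjoint from $S$. Let $x$ and $U$ be as in Lemma 4. By Lemma 2, we can fix $\Lambda$ so that $\mathcal E^0_S=\{U+\|x\|_\infty\le\Lambda\}$ has probability at least $1-\zeta/8$.

By Lemma 3, there is a fixed cube $\mathcal D\subset\mathbb R^S$ with two properties. It contains $\varepsilon_S$ on $\mathcal E_S^0$. Whenever $\Pr(\mathcal E_S^0\mid\varepsilon_{-S})>0$, it also contains every $e_S$ within distance $1$ of the set $\{\|x\|_\infty\le1\}$. Let $\phi$ be the minimum over $\mathcal D$ of the conditional density of $\varepsilon_S$ given $\varepsilon_{-S}$. By Assumption 1,
$$\phi\le f(e_S\mid\varepsilon_{-S})\le C\phi\ \text{ on }\mathcal D,\qquad \Pr(\mathcal E^0_S\mid\varepsilon_{-S})\le C\phi. \tag{9}$$

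For small $w\le1/d$, call $\varepsilon_{-S}$ *separated* if, at the point $x=0$, each anchor is at distance at least $w$ from the outcomes of all other nodes in its set. Let $\mathcal N$ be the event that $\|x\|_\infty\le w$ and some anchor has another node $m$ of its set within $Cw$. If $\varepsilon_{-S}$ is not separated, Lemma 3 shows that $\mathcal N$ holds throughout $\{\|x\|_\infty\le w\}$, a set of volume at least $cw^4$. By (9),
$$cw^4\Pr(\mathcal E_S^0,\ \text{not separated})\le\Pr(\mathcal N).$$

To bound $\Pr(\mathcal N)$, fix one of the at most $3c_2d$ choices of $m$, and delete $m$ from the three sets. An anchor not attained at $m$ is an order statistic of the reduced set, with its rank unchanged or lowered by one. The outcome $Y_m$, and any anchor attained at $m$, is within $Cw$ of such a statistic. So each of the five outcomes on $S\cup\{m\}$ is within $Cw$ of one of at most six central statistics on sets disjoint from $S\cup\{m\}$. Lemma 4 and a union bound give $\Pr(\mathcal N)\le Cdw^5$.

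Now fix $w=c_3/d$, with $c_3$ so small that
$$\mathcal E_S=\mathcal E_S^0\cap\{\text{separated}\}\cap\mathcal G$$
has probability at least $1-\zeta/2$. Call $\varepsilon_{-S}$ *admissible* if $\Pr(\mathcal E_S\mid\varepsilon_{-S})>0$.

**Step 2: a target configuration.** Fix an admissible $\varepsilon_{-S}$, and put
$$b_0=(1-\bar\rho)w/16,\qquad b_1=(1-\bar\rho)b_0/8,\qquad b_2=(1-\bar\rho)b_1/8 .$$
On $\{\|x\|_\infty\le2b_0\}$, all outcomes are within $w/8$ of their values at $x=0$. The anchors therefore stay at distance at least $3w/4$ from the rest of their sets.

Compare the two points with $x_j=x_k=-b_0$, $x_l=0$ and $x_i\in\{-b_0,-3b_0/2\}$. Let $a$ be as in Lemma 3, so that $a\ge b_0/4$. The anchors move by at most $\rho a$, and so do $y_j,y_k,y_l$. Hence $y_i$ moves by exactly $a$, and $\psi=y_i-g_l$ moves by at least $(1-\rho)a\ge2b_1$. At one of the two points, then, $|\psi|\ge b_1$.

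From that point, change $x_l$ to $b_2\operatorname{sgn}\psi$. This changes $\psi$ by at most $b_1/4$. Call the resulting error vector $e^\circ$. At $e^\circ$:

- Node $i$ lies just below its anchor, so it has rank $r_j$ in $N(j)$.
- Nodes $j$ and $k$ are tied just below their anchor, so they hold ranks $r_i$ and $r_i+1$ in $N(i)$.
- Node $l$ lies next to its anchor, on the same side as $y_i$. For either sign of $\psi$, exactly $r_k-1$ peers of $k$ lie below it.

All entries of the minimum defining $\xi_S$, other than the first two, are thus at least $db_2$ at $e^\circ$. They remain at least $db_2/2$ if all outcomes move by at most $b_2/4$.

For $m\in\{i,k,l\}$, let $I_m=[e^\circ_m-\kappa w,\,e^\circ_m+\kappa w]$, with $\kappa$ a small constant. Fix $e_m\in I_m$ for these three nodes. By Lemma 3 applied to $\{j\}$, the map $e_j\mapsto y_k-y_j$ is a bi-Lipschitz bijection of $\mathbb R$. The values of $e_j$ with $y_k-y_j\in[h/3,2h/3]$ therefore form an interval of length at least $ch$, within distance $C(\kappa w+h)$ of $e_j^\circ$. If $\kappa$ and $dh$ are small enough, all these configurations lie in $\mathcal D$ and satisfy $\xi_S\ge c_0$, for a constant $c_0>0$.

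Draw $e_i,e_k,e_l$ independently and uniformly from their intervals, and then $e_j$ uniformly from its interval. Make these draws independently of $\varepsilon_S$ given $\varepsilon_{-S}$. Let $\varepsilon^S$ be the modified error vector. The conditional density of its four new coordinates is at most $Cd^3/h$.

**Step 3: few modifications have small $F$.** By (9),
$$\Pr\big(\mathcal E_S,\ F(\varepsilon^S)\le2\eta nh\big)\le\frac{Cd^3}h\Pr\big(\xi_S\ge c_0,\ F\le2\eta nh\big).$$
At most $F/c_0$ paths have $\xi_S\ge c_0$. Summing over paths,
$$\sum_S\Pr\big(\mathcal E_S,\ F(\varepsilon^S)\le2\eta nh\big)\le C\eta\,nd^3. \tag{10}$$

**Step 4: modifications change $F$ little.** Each $\xi_S$ is $(2/h)$-Lipschitz in $y$, and at most $|\mathcal A|$ of them are positive. Writing $\partial_m$ for the derivative in $e_m$, Proposition 3 gives
$$\sum_mE|\partial_mF|\le\frac{2E|\mathcal A|}{(1-\rho)h}\le Cn. \tag{11}$$

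Pass from $\varepsilon$ to $\varepsilon^S$ one coordinate at a time, in the order $l,k,i,j$. Consider the move of coordinate $m$, and let $S'$ be the set of coordinates already moved. On $\mathcal E_S$, the change in $F$ is at most the integral of $|\partial_mF|$ along the line through $\mathcal D$ in direction $m$.

The coordinates in $S'$ have joint density at most $Cd^{|S'|}$, and the original coordinates have density at most $C\phi$ on $\mathcal D$. By (9), the expected absolute change on $\mathcal E_S$ is at most
$$Cd^{|S'|}\,E\big[\,|\partial_mF(\varepsilon)|\ 1\{\varepsilon_{-S}\text{ admissible},\ \varepsilon_u\in I_u\text{ for all }u\in S'\}\big]. \tag{12}$$

We now fix $\varepsilon$, the node $m$ and its position, and count the paths for which this indicator is one. For $u\in S'$, let $v$ be the node preceding $u$ in $(j,i,k,l)$. We claim that, given $v$, there are at most $K$ possibilities for $u$.

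This is trivial when $d<C_1\log n$. Otherwise, by admissibility, both $\varepsilon$ and $e^\circ$ differ only on $S$ from some point of $\mathcal G$. By Lemma 5(i), their quantile vectors differ by at most $2\lambda$. The quantity $y_u-Q_v=e_u+\rho Q_u-Q_v$ vanishes at $e^\circ$. Therefore
$$|Y_u-Q_v(Y)|\le\kappa w+4\lambda\le5\lambda,$$
and the claim follows from Lemma 5(ii).

The number of paths is thus at most $K^{|S'|}(c_2d)^{3-|S'|}$. Summing (12) and using (11),
$$\sum_SE\big[1_{\mathcal E_S}|F(\varepsilon^S)-F(\varepsilon)|\big]\le CK^3nd^3. \tag{13}$$

**Step 5: conclusion.** By (10), (13) and Markov's inequality,
$$\sum_S\Pr(\mathcal E_S,\ F\le\eta nh)\le Cnd^3\Big(\eta+\frac{K^3}{\eta nh}\Big),$$
where $C$ does not depend on $\eta$. There are at least $\gamma nd^3$ terms, and each is at least $\Pr(F\le\eta nh)-\zeta/2$. Choose $\eta$ small, and then require $nh\ge C\log^3n$ with $C$ large. This gives $\Pr(F\le\eta nh)\le\zeta$. ∎

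### A.4 Proof of Theorem 4

We compare $\rho=\bar\rho$ with $\rho'=\rho-b$, where $0<b\le\bar\rho-\rho_0$. By Le Cam's two-point method, it suffices to make the two laws of $Y$ lie within total variation distance $1/3$. Any estimator then errs by at least $b/2$, with probability at least $1/3$, under one of them.

**(a)** Up to a constant, the log-likelihood is
$$\ell(t)=-\tfrac12\|Y-tQ(Y)-\mu1\|_2^2+\log\det(I-tP),\qquad -\ell''(t)=\|Q(Y)\|_2^2+\operatorname{Tr}\big((PR_t)^2\big).$$
The function $E_\rho\ell(t)$ is smooth on $(-1,1)$ and maximal at $\rho$. So the Kullback–Leibler divergence is at most $\frac12b^2\sup_{0\le t\le\rho}E_\rho[-\ell''(t)]$.

The binomial Chernoff bound gives $\Pr(|Q_v(\varepsilon)|>s)\le2e^{-cds^2}$ for all $s>0$. With (7), this gives $E\|Q(Y)\|_2^2\le Cn\log n/d$.

For the trace, split the series below at $m=C\log n$ and use $\operatorname{Tr}P^m\le n$ in the tail. For $0\le t\le\rho$,
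$$\operatorname{Tr}\big((PR_t)^2\big)=\sum_{m\ge2}(m-1)t^{m-2}\operatorname{Tr}P^m\le C\log n\,(\operatorname{Tr}R_\rho-n)+1 .$$
Let $Q_j^0$ be the value of $Q_j$ when $\varepsilon_j$ is replaced by zero. Gaussian integration by parts gives
$$E[(R_\rho)_{jj}-1]=\rho\,E[\partial Q_j/\partial\varepsilon_j]=\rho\,E\big[(\varepsilon_j-\mu)(Q_j-Q_j^0)\big].$$
We always have $|Q_j-Q_j^0|\le|\varepsilon_j|/(1-\rho)$. If $d\ge C_1\log n$, Lemma 5 also bounds this difference by $\lambda$ outside an event of probability $n^{-4}$. In both ranges of $d$, the expectation is at most $C\log n/d$.

The divergence is therefore at most $Cb^2n\log^2n/d$. Take $b=c\sqrt{d/n}/\log n$ and apply Pinsker's inequality.

**(b)** Work on one copy of the graph. Let $f_0$ be the product Laplace density, $\Psi=\Phi_\rho\circ\Phi_{\rho'}^{-1}$ and $J=\det D\Psi$. The parameter $\rho'$ with error density $(f_0\circ\Psi)J$ gives exactly the same law of $Y$ as $(\rho,f_0)$.

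The function $\log J$ is $O(b)$, and it is locally constant off a bounded number of hyperplanes. Let $g$ be its moving average over cubes of side $b$. Then $g$ has bounded gradient and $g=O(b)$. Moreover, $g=\log J$ outside a $Cb$-neighborhood of the hyperplanes.

Let $f_1$ be the density proportional to $(f_0\circ\Psi)e^g$. The map $\Psi$ is uniformly bi-Lipschitz and fixes the origin. Hence $\log f_1$ has bounded gradient and $f_1(e)\le Ce^{-c\|e\|_1}$. Products of $f_0$, and products of $f_1$, over the copies therefore satisfy Assumptions 1 and 2 for large $L,B$.

The neighborhood of the hyperplanes has probability $O(b)$, so the normalizing constant of $f_1$ is $1+O(b^2)$. The squared Hellinger distance between $f_1$ and $(f_0\circ\Psi)J$ is then $O(b^3)$. Over all copies it is at most $Cnb^3$. Take $b=cn^{-1/3}$. ∎
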